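# Exact Rates for Noisy Maximum-Margin Interpolation and a Lower Bound for All Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Donhauser, Ruggeri, Stojanovic and Yang (2022) showed that maximum-$\ell_p$-margin classifiers can interpolate noisy labels and still learn a 1-sparse ground truth at rates close to $1/n$. We determine how far this result can be improved. For every fixed $p\in(1,2)$, every fixed sparse ground truth and every dimension $d\gg n$, we find the order of the error, and in most regimes its constant. For a 1-sparse ground truth the error has order $1\wedge(n/d+d/n^{q-1})$, where $1/p+1/q=1$. It can therefore decay at any polynomial rate. Once two nonzero entries differ in magnitude, the advantage of classification over regression disappears. Finally, we prove that no norm achieves a worst-case error below $s\log(ed/s)/n+n/d$ over $s$-sparse ground truths with $s\ge2$. This holds even for random label flips, where other interpolators can be quadratically faster.

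## 1 Introduction

A linear model can fit noisy data exactly and still generalize (Bartlett et al., 2020). With isotropic features, this requires a norm that favors the ground truth but spreads the noise over many coordinates. Donhauser et al. (2022), referred to below as DRSY, showed that the $\ell_p$-norms with $p\in(1,2)$ do both.

For the ground truth $e_1$, fixed $p$, and $n\lesssim d\lesssim n^{q/2}$ up to logarithmic factors, they prove that the regression error has order
$$\frac{d^{2p-2}}{n^p}+\frac nd. \tag{1}$$
For classification, their Theorem 3.1 gives, up to logarithmic factors, the upper bound
$$\Big(\frac{d^{2p-2}}{n^p}\Big)^{3/2}+\frac nd+\frac1n. \tag{2}$$
They prove a matching lower bound for the term $n/d$, and they compare the term $1/n$ with minimax bounds for sparse estimation. This leaves the following question.

> *How fast can a maximum-margin interpolator learn from noisy labels, and is it really faster than its counterpart in regression?*

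We answer it for Gaussian features and the noise models of DRSY.

- We give matching upper and lower bounds for the max-$\ell_p$-margin interpolator for all $d\gg n$ (Section 2). At $e_1$, the first and third terms of (2) can both be deleted, and consistency extends to $d\ll n^{q-1}$. For a generic ground truth with at least two nonzero entries, the rate is exactly (1), so (2) does not extend to it.
- We prove a lower bound for every norm (Section 3). For fixed $s\ge2$ and $d\asymp n^\beta$ with $\beta>1$, $\beta\neq2$, a suitable $\ell_p$-norm attains it up to a constant.

## 2 Maximum-$\ell_p$-margin Interpolators

### 2.1 Setting

We observe $n$ independent pairs with $x_i\sim\mathcal N(0,I_d)$ and $y_i=\xi_i\operatorname{sgn}\langle x_i,w^*\rangle$, where $\|w^*\|_2=1$ and $d\ge n$. The law of $\xi_i\in\{\pm1\}$ given $x_i$ is a fixed function of $\langle x_i,w^*\rangle$. Put $a_i=y_i\langle x_i,w^*\rangle$. We assume
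$$\bar a:=\mathbb Ea_1>0,\qquad \mathbb P(a_1<0)>0 .$$
Equivalently, $\nu\mapsto\mathbb E(1-\nu a_1)_+^2$ has a positive minimizer $\bar\nu$, as DRSY assume. We write $\bar f$ for the minimum value. The assumption covers logistic noise, Gaussian noise before quantization, and random label flips.

We study
$$\hat w=\arg\min\{\|w\|_p:\ y_i\langle x_i,w\rangle\ge1\ \text{for all } i\},\qquad R(w)=\Big\|\frac{w}{\|w\|_2}-w^*\Big\|_2^2 .$$
In this section $w^*$ is a fixed vector with support $S=\{1,\dots,s\}$, padded with zeros. For $s\ge2$ we call it *flat* if its nonzero entries have equal magnitude, and *uneven* otherwise.

**Notation.** Let $m_r=\mathbb E|\mathcal N(0,1)|^r$ and $\kappa_q=m_{2q-2}/m_q^2$. The vector $u^{\langle r\rangle}$ has entries $\operatorname{sgn}(u_j)|u_j|^r$, and $P$ is the projection orthogonal to $w^*$. We write $X_n=\Theta_P(r_n)$ if $X_n/r_n$ and its reciprocal are bounded in probability. Constants may depend on the noise law and on all quantities declared fixed.

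### 2.2 Main Result

The error is governed by a deterministic problem on $\mathbb R^s$. Define
$$f(u)=\mathbb E(1-y_1\langle x_{1,S},u\rangle)_+^2,\qquad \tau=\frac{(m_qd)^{p-1}}{n^{p/2}},$$
$$u_\tau=\arg\min_{u\in\mathbb R^s}\ \tau\|u\|_p^p+f(u)^{p/2}, \tag{3}$$
and the bias and variance terms
$$B=R(u_\tau),\qquad V=\kappa_q\,\frac{f(u_\tau)}{\|u_\tau\|_2^2}\,\frac nd .$$

**Theorem 2.1.** *Fix $p\in(1,2)$ and $w^*$, and let $n\to\infty$ and $d/n\to\infty$. Then $R(\hat w)=\Theta_P(1\wedge r)$, where*
$$r=\begin{cases}\dfrac nd+\dfrac d{n^{q-1}}&\text{if } s=1,\\[2mm] \dfrac nd+\dfrac d{n^{q-1}}+\dfrac1n&\text{if } w^*\text{ is flat},\\[2mm] \dfrac nd+\dfrac{d^{2p-2}}{n^p}&\text{if } w^*\text{ is uneven}.\end{cases}$$
*If moreover $d=o(n^{q-1})$, then $\hat w/\|\hat w\|_2-u_\tau/\|u_\tau\|_2\to0$ in probability, and*
$$R(\hat w)=(1+o_P(1))(B+V). \tag{4}$$
*In the flat case, (4) is asserted only when $nV\to\infty$.*

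The proof is in Appendix A.

**Explicit constants.** Lemma D.2 evaluates $B$ and $V$. The bias $B$ is zero unless $w^*$ is uneven. For $d\ll n^{q/2}$,
$$V\sim\frac{\kappa_q\bar f}{\bar\nu^2}\frac nd,\qquad B=(1+o(1))\frac{\bar\nu^{2p-4}\bar f^{2-p}}{\mathbb P(\bar\nu a_1<1)^2}\,\big\|P(w^*)^{\langle p-1\rangle}\big\|_2^2\,\tau^2 .$$
For $d\gg n^{q/2}$,
$$V\sim\frac{m_{2q-2}}{\|(\bar aw^*)^{\langle q-1\rangle}\|_2^2}\frac{d}{n^{q-1}},\qquad B\to R\big((w^*)^{\langle q-1\rangle}\big).$$

**No floor at $1/n$ for one-sparse ground truths.** Throughout the range of (2), the error at $e_1$ has order $n/d$. This matches the lower bound for all interpolators in Proposition 3.2 of DRSY. The fastest rate is $n^{1-q/2}$, attained at $d\asymp n^{q/2}$, and its exponent is unbounded as $p\downarrow1$. There is no conflict with minimax theory, because the 1-sparse unit vectors form a well-separated finite set.

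**Two consistency thresholds.** Uneven ground truths are learned exactly when $n\ll d\ll n^{q/2}$. One-sparse and flat ones are learned exactly when $n\ll d\ll n^{q-1}$. Between the two thresholds, $\hat w$ converges in direction to $(w^*)^{\langle q-1\rangle}$.

**Comparison with regression.** Almost every unit vector on a support of size $s\ge2$ is uneven, and its classification rate is the regression rate (1). The faster rates for classification are thus confined to exceptional ground truths.

## 3 Maximum-margin Interpolators for General Norms

### 3.1 Setting

We keep the data model and replace $\|\cdot\|_p$ by an arbitrary norm $N$ on $\mathbb R^d$. The norm may depend on $n,d,s$ and the noise law, but not on the data or on $w^*$. It need not be separable, smooth or permutation invariant. A *max-$N$-margin interpolator* is any minimizer of $N(w)$ subject to $y_i\langle x_i,w\rangle\ge1$ for all $i$.

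### 3.2 Main Result

**Theorem 3.1.** *There are $c,C>0$, depending only on the noise law, such that the following holds. Let $d\ge n$ and $2\le s\le d$, with $s\log(ed/s)\le cn$. For every norm $N$ there is an $s$-sparse unit vector $w^*$ such that, with probability at least $1-Cn^{-c}$, every max-$N$-margin interpolator satisfies*
$$R(\hat w)\ge c\Big(\frac{s\log(ed/s)}n+\frac nd\Big).$$

The proof is in Appendix B. The next result, proved in Appendix C, shows that the bound is tight.

**Proposition 3.2.** *Fix $s$. Let $p\in(1,2)$ and the $s$-sparse unit vector $w^*$ depend arbitrarily on $n$. If $\zeta:=qd^{2/q}/n+2^qn/d\to0$, then the max-$\ell_p$-margin interpolator satisfies $R(\hat w)=O_P(\zeta)$.*

**The optimal rate over all norms.** Fix $s\ge2$ and let $d\asymp n^\beta$. Take $q=2\beta/(2-\beta)$ if $1<\beta<2$, and $q=(\beta-2)\log_2n$ if $\beta>2$. In both cases the two results match, and the best worst-case rate over all norms is
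$$\frac{\log d}n+\frac nd .$$
At $\beta=2$, the choice $q=\sqrt{\log n}$ attains this rate up to a factor $n^{o(1)}$.

**The barrier is not information-theoretic.** Consider random label flips and put $k=s\log(ed/s)$. The $s$-sparse halfspaces have VC dimension $O(k)$. A unit vector $\tilde w$ minimizing the training error among them therefore has $R(\tilde w)=O_P((k\log n/n)^2)$ (Massart and Nédélec, 2006). For $d\ge2n$, a least-squares correction of squared length $O_P(n/d)$ makes it interpolate, as in Muthukumar et al. (2020). For fixed $s$ and $\beta\ge3$, this interpolator has error $n^{-2}$ up to logarithmic factors, whereas every norm has worst-case error at least of order $\log n/n$.

## 4 Interpretation of the Results

The table gives the order of the error for $p=8/7$, that is, $q=8$.

| | $d=n^{7/2}$ | $d=n^5$ |
|---|---|---|
| Bound (2), for $e_1$ | $n^{-3/14}$ | not covered |
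| $w^*=e_1$ | $n^{-5/2}$ | $n^{-2}$ |
| $w^*=(e_1+e_2)/\sqrt2$ | $n^{-1}$ | $n^{-1}$ |
| $w^*=(3e_1+4e_2)/5$ | $n^{-1/7}$ | $1$ |

Problem (3) explains these differences. The coordinates outside $S$ absorb the margin violations, at a cost $V$ in error. The coordinates in $S$ behave like a penalized squared-hinge estimator.

If $s=1$, neither the penalty nor a small sampling fluctuation can rotate this estimator. If $w^*$ is flat, the gradient of the penalty is parallel to $w^*$, so only sampling fluctuations rotate it. If $w^*$ is uneven, the penalty rotates it by an angle of order $\tau\wedge1$.

## 5 Proof Idea and Discussion of the Assumptions

### 5.1 Proof idea

DRSY control the Euclidean norm of $\hat w_{S^c}$ through the curvature of the loss, which cannot resolve squared errors below $1/n$. We obtain this norm from the dual problem instead. Adding a feature can only reduce the absolute correlation of the dual solution with that feature. This forces $\hat w_{S^c}$ to have the shape of a power of a Gaussian vector. We then insert this information into the localization and uniform convergence scheme of Koehler et al. (2021) and DRSY. The terms of order $n/d$ in the two steps cancel, which locates $\hat w_S$ precisely.

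For Theorem 3.1, we consider many nearby sparse vectors and rank them by the margin that $N$ can achieve near each one if it is the truth. A random truth has many competitors of at least its own rank. By chance, one of them correlates well with the residuals. Its gain is linear in its distance from the truth, while its loss is quadratic. The maximum-margin rule therefore prefers it to every accurate classifier.

### 5.2 Limitations

All results use Gaussian features and non-vanishing noise. Theorem 2.1 is asymptotic and is not uniform in $p$ or $w^*$. Theorem 3.1 allows $s$ to grow, but we prove its tightness only for fixed $s$.

## 6 Related Work

The closest work is DRSY. To our knowledge, (2) was the best available bound for noisy max-$\ell_p$-margin classification with $p\in(1,2)$. For $p=1$, Stojanovic et al. (2022) obtain the order $1/\log(d/n)$. The squared hinge loss appears in both papers, and in the analysis of the Euclidean margin by Shamir (2022).

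Kur and Bizeul (2026), Barzilai and Shamir (2026) and Adamczak et al. (2026) study min-$\ell_p$-norm regression beyond Gaussian designs. The last paper observes that isotropic regression does not overfit benignly in the Dvoretzky–Milman regime, which here is $d\gg n^{q/2}$. Theorem 2.1 shows that classification can. Muthukumar et al. (2021) found such a separation for $p=2$ with spiked covariances. Zhang and Louis (2025) study a related competition between signal and null coordinates in regression.

Celentano and Montanari (2022) prove barriers for general convex penalties in regression with $d\asymp n$. Our dual step combines two classical ideas: leaving out one predictor (El Karoui et al., 2013) and the near-Gaussianity of projections of a point cloud (Diaconis and Freedman, 1984).

## 7 Generality and Future Work

The leave-one-out inequality (7) below is deterministic, so it may help to extend Theorem 2.1 to other designs. It would also be useful to allow $s$ to grow in that theorem, and to close the factor $n^{o(1)}$ left at $d\asymp n^2$ in Section 3.

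## 8 Conclusion

The known classification bound can be improved by an arbitrarily large power of $n$ at a 1-sparse ground truth, but it fails for generic 2-sparse ones. In the worst case over sparse ground truths, a well-chosen $\ell_p$-norm is essentially as good as any norm.

## References

- Adamczak, R., Lecué, G., Shang, Z., Strzelecka, M. (2026). Benign overfitting property of the minimum $\ell_q$-norm interpolant estimator in regression problem via feature space decomposition. arXiv:2610.24350.
- Bartlett, P., Long, P., Lugosi, G., Tsigler, A. (2020). Benign overfitting in linear regression. *PNAS*.
- Barzilai, D., Shamir, O. (2026). Benign overfitting for general norms and distributions. arXiv:2609.33675.
- Celentano, M., Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*
- Diaconis, P., Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.*
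- Donhauser, K., Ruggeri, N., Stojanovic, S., Yang, F. (2022). Fast rates for noisy interpolation require rethinking the effects of inductive bias. *ICML*.
- El Karoui, N., Bean, D., Bickel, P., Lim, C., Yu, B. (2013). On robust regression with high-dimensional predictors. *PNAS*.
- Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *GAFA Seminar*.
- Koehler, F., Zhou, L., Sutherland, D., Srebro, N. (2021). Uniform convergence of interpolators: Gaussian width, norm bounds, and benign overfitting. *NeurIPS*.
- Kur, G., Bizeul, P. (2026). Minimum norm interpolation via the local theory of Banach spaces: the role of 2-uniform convexity. arXiv:2603.28956.
- Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.
- Massart, P., Nédélec, É. (2006). Risk bounds for statistical learning. *Ann. Statist.*
- Muthukumar, V., Vodrahalli, K., Subramanian, V., Sahai, A. (2020). Harmless interpolation of noisy data in regression. *IEEE JSAIT*.
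- Muthukumar, V., Narang, A., Subramanian, V., Belkin, M., Hsu, D., Sahai, A. (2021). Classification vs regression in overparameterized regimes: does the loss function matter? *JMLR*.
- Shamir, O. (2022). The implicit bias of benign overfitting. *COLT*.
- Stojanovic, S., Donhauser, K., Yang, F. (2022). Tight bounds for maximum $\ell_1$-margin classifiers. arXiv:2212.03783.
- Thrampoulidis, C., Oymak, S., Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *COLT*.
- van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Zhang, S., Louis, A. (2025). Closed-form $\ell_r$ norm scaling with data for overparameterized linear regression and diagonal linear networks under $\ell_p$ bias. arXiv:2509.21181.

## A Proof of Theorem 2.1

In the appendices, $\|\cdot\|$ is the Euclidean norm and "w.h.p." means with probability tending to one. Three elementary lemmas are deferred to Appendix D.

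Let $Z$ have rows $z_i=y_ix_i$, and put $\operatorname{mar}(w)=\min_i\langle z_i,w\rangle$. We have $z_i=a_iw^*+Pz_i$, where $Pz_i$ is standard Gaussian on $(w^*)^\perp$ and independent of $a_i$. Let $\Delta$ be the probability simplex in $\mathbb R^n$.

### A.1 Application of the (C)GMT

For $r\in\mathbb R^n$, let $\ell(r)=\max\{\langle\alpha,r\rangle:\alpha\ge0,\ \|\alpha\|=1\}$. Then $\ell(r)\vee0=\|r_+\|$.

**Lemma A.1.** *Let $E$ be a subspace containing $w^*$, and write $w=w_E+w_\perp$. Condition on the projections of the $z_i$ onto $E$. Let $\mathcal W$ be compact and let $b:\mathcal W\to\mathbb R$ be continuous. For independent standard Gaussian vectors $H,g$, put*
$$\Psi(w)=\langle H,w_\perp\rangle-\ell\big(b(w)\mathbf 1-Zw_E-\|w_\perp\|g\big).$$

*(a) $\mathbb P(\exists w\in\mathcal W:\operatorname{mar}(w)\ge b(w))\le2\,\mathbb P(\max_{\mathcal W}\Psi\ge0)$.*

*(b) If $\mathcal W$ and $b$ are convex, then $\mathbb P(\forall w\in\mathcal W:\operatorname{mar}(w)\le b(w))\le2\,\mathbb P(\max_{\mathcal W}\Psi\le0)$.*

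*Proof.* We use the (convex) Gaussian min-max theorem (Gordon, 1988; Thrampoulidis et al., 2015), in the form with additional variables given in Appendix D.4 of DRSY. For a standard Gaussian matrix $G$ and continuous $\varphi$, set
$$\Phi=\max_{w\in\mathcal W}\min_{\alpha\in\Delta}\ \langle\alpha,Gw_\perp\rangle+\varphi(w,\alpha),$$
$$\Phi'=\max_{w\in\mathcal W}\min_{\alpha\in\Delta}\ \|w_\perp\|\langle\alpha,g\rangle+\|\alpha\|\langle H,w_\perp\rangle+\varphi(w,\alpha).$$
The theorem states that $\mathbb P(\Phi>t)\le2\mathbb P(\Phi'\ge t)$. If $\mathcal W$ is convex and $\varphi$ is concave-convex, then also $\mathbb P(\Phi<t)\le2\mathbb P(\Phi'\le t)$. Taking limits in $t$ makes the inequalities on the left non-strict.

Choose $\varphi=\langle\alpha,Zw_E\rangle-b(w)$. Then $\Phi=\max(\operatorname{mar}-b)$. Dividing the objective of $\Phi'$ by $\|\alpha\|$ shows that $\Phi'$ has the sign of $\max\Psi$. ∎

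In the rest of this appendix, $E=\mathbb R^S$ and $b\equiv1$. Write $w=(u,v)$ and $\hat w=(\hat u,\hat v)$ according to $S,S^c$, and put $\hat\eta=\|\hat v\|$. The matrix $X=Z_{S^c}$ is standard Gaussian and independent of $Z_S$. Define
$$f_n(u,\eta)=\tfrac1n\|(\mathbf1-Z_Su-\eta g)_+\|^2,\quad f=\mathbb Ef_n,\quad h_n=f_n^{p/2},\quad h=f^{p/2},\quad D_n=h_n-h .$$
An omitted argument $\eta$ means $\eta=0$, which agrees with Section 2.2. With $\mu=(m_qd)^{1/q}$, let
$$Q(u)=\tau\|u\|_p^p+h(u),\qquad Q_n(u)=\tau\|u\|_p^p+h_n(u),$$
$$\mathcal C(w)=(\mu\|w\|_p/\sqrt n)^p=\tau\|u\|_p^p+T(v),\qquad T(v)=(\mu\|v\|_p/\sqrt n)^p .$$
Thus $\hat w$ minimizes $\mathcal C$ subject to $\operatorname{mar}(w)\ge1$.

### A.2 Dual step

**Proposition A.2.** *W.h.p., $\mathcal C(\hat w)\asymp1$, $\hat\eta^2\asymp n/d$ and $\|\hat u\|\lesssim1\wedge n^{q/2}/d$. Moreover,*
$$\hat\eta^2=(1+o_P(1))\,\kappa_q\,\frac nd\,T(\hat v)^{2/p}. \tag{5}$$

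*Proof.* By the minimax theorem,
$$\gamma:=1/\|\hat w\|_p=\min_{\alpha\in\Delta}\|Z^\top\alpha\|_q .$$
Let $\hat\alpha$ be the minimizer. Since $\langle Z^\top\hat\alpha,\hat w\rangle\ge1=\gamma\|\hat w\|_p$, equality holds in Hölder's inequality. Hence
$$\hat w=\gamma^{-q}(Z^\top\hat\alpha)^{\langle q-1\rangle}. \tag{6}$$

**Step 1: the size of $\gamma$.** Let $u_0$ minimize $f_n(u)$, and put $\alpha_0=(\mathbf1-Z_Su_0)_+$. Stationarity gives $Z_S^\top\alpha_0=0$, so $\langle\mathbf1,\alpha_0\rangle=\|\alpha_0\|^2$. By Lemma D.1, $\|\alpha_0\|^2\gtrsim n$ w.h.p. Since $\alpha_0$ is independent of $X$, w.h.p.
$$\gamma\le\|X^\top\alpha_0\|_q/\|\alpha_0\|^2\lesssim d^{1/q}/\sqrt n .$$

All singular values of $X$ are $(1+o_P(1))\sqrt d$, and its columns satisfy $\max_j\|X_j\|^2=o_P(d)$. Let $X_{-j}$ denote $X$ with column $j$ deleted. Then w.h.p., for all $j$ and $\alpha$,
$$\|X_{-j}^\top\alpha\|_q\ge d^{1/q-1/2}\|X_{-j}^\top\alpha\|\ge d^{1/q}\|\alpha\|/2 .$$
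Since $\|\alpha\|\ge n^{-1/2}$ on $\Delta$, we obtain $\gamma\asymp d^{1/q}/\sqrt n$ and $\|\hat\alpha\|\asymp n^{-1/2}$. In particular, $\mathcal C(\hat w)\asymp1$.

**Step 2: leaving out one column.** For $j\notin S$, let $\alpha^{(j)}$ minimize $F_j(\alpha)=\|Z_{-j}^\top\alpha\|_q^q$ on $\Delta$. Optimality of $\hat\alpha$ gives
$$F_j(\hat\alpha)+|\langle X_j,\hat\alpha\rangle|^q\le F_j(\alpha^{(j)})+|\langle X_j,\alpha^{(j)}\rangle|^q .$$
Since $F_j(\alpha^{(j)})\le F_j(\hat\alpha)$, it follows that
$$|\langle X_j,\hat\alpha\rangle|\le|\langle X_j,\alpha^{(j)}\rangle|. \tag{7}$$
Also $F_j(\alpha^{(j)})\le\gamma^q$, so Step 1 gives $\max_j\|\alpha^{(j)}\|\lesssim\|\hat\alpha\|$ w.h.p.

Put $t_j=\langle X_j,\hat\alpha\rangle/\|\hat\alpha\|$. Each variable $\langle X_j,\alpha^{(j)}\rangle/\|\alpha^{(j)}\|$ is standard normal, because $\alpha^{(j)}$ is independent of $X_j$. Thus (7) and Markov's inequality give
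$$\frac1d\sum_j|t_j|^{2q}=O_P(1). \tag{8}$$

**Step 3: the shape of $\hat v$.** Let $\phi$ be a fixed Lipschitz function with $\phi(0)=0$. Symmetrization and contraction give
$$\mathbb E\sup_{\|\alpha\|=1}\Big|\frac1{d-s}\sum_j\phi(\langle X_j,\alpha\rangle)-\mathbb E\phi(\mathcal N(0,1))\Big|\lesssim\sqrt{n/d}\to0 .$$
Apply this to $\phi(t)=(|t|\wedge K)^r$ with $r\in\{q,2q-2\}$. By (8), the truncation changes $d^{-1}\sum_j|t_j|^r$ by at most $K^{r-2q}O_P(1)$. Letting $K\to\infty$ yields $d^{-1}\sum_j|t_j|^r\to m_r$ in probability. By (6),
$$\frac{\|\hat v\|^2}{\|\hat v\|_p^2}=\frac{\sum_j|t_j|^{2q-2}}{(\sum_j|t_j|^q)^{2/p}}=(1+o_P(1))\frac{\kappa_q\mu^2}d .$$
This is (5), and it implies $\hat\eta^2\lesssim n/d$ w.h.p.

**Step 4: the remaining bounds.** Feasibility and Lemma D.1 give, w.h.p.,
$$n(1+\|\hat u\|^2)\lesssim nf_n(\hat u)\le\|X\hat v\|^2\lesssim d\hat\eta^2 .$$
Hence $\hat\eta^2\gtrsim n/d$ and $\|\hat u\|\lesssim1$. Finally, $\|Z_S^\top\hat\alpha\|\lesssim\sqrt n\|\hat\alpha\|\lesssim1$, so (6) gives $\|\hat u\|\lesssim\gamma^{-q}\asymp n^{q/2}/d$. ∎

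### A.3 Localization step

Let $\psi(u)=\tfrac12\kappa_qf(u)\,\partial_\eta^2h(u,0)$, which is continuous by Lemma D.1.

**Proposition A.3.** *If $u'=O_P(1)$ is a function of $Z_S$, then*
$$\mathcal C(\hat w)\le Q_n(u')+\psi(u')\frac nd+O_P(d^{-1/2})+o_P(n/d). \tag{9}$$

*Proof.* Let $v_H$ be as in Lemma D.3. The map
$$t\mapsto(1+1/d)\sqrt{nf_n(u',t\|v_H\|)}$$
has Lipschitz constant at most $2\|g\|\|v_H\|=o_P(1)$. W.h.p. it therefore has a fixed point $t=(1+o_P(1))\sqrt{nf(u')}$.

Put $w=(u',tv_H)$ and $\eta=t\|v_H\|$. Then $\Psi(w)\ge t-\sqrt{nf_n(u',\eta)}>0$, and
$$\mathcal C(w)=\tau\|u'\|_p^p+\Big(\frac{(1+1/d)\mu}{\|H\|_q}\Big)^ph_n(u',\eta). \tag{10}$$
By Lemma D.3, the prefactor is $1+O_P(d^{-1/2})$ and $\eta^2=(1+o_P(1))\kappa_qf(u')n/d$. By Lemma D.1,
$$h_n(u',\eta)=h_n(u')+\big(\tfrac12\partial_\eta^2h(u',0)+o_P(1)\big)\eta^2+O_P(\eta/\sqrt n).$$
Note that $\eta/\sqrt n=O_P(d^{-1/2})$. So for every $\epsilon>0$ there is $K$ such that, for large $n$ and with probability at least $1-\epsilon$, the compact convex set
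$$\{w:\mathcal C(w)\le Q_n(u')+(\psi(u')+\epsilon)n/d+Kd^{-1/2}\}$$
contains a point with $\Psi>0$. This set depends only on $Z_S$. By Lemma A.1(b), it contains a feasible point with probability at least $1-2\epsilon$. ∎

### A.4 Uniform convergence step

**Proposition A.4.** *We have*
$$T(\hat v)\ge h(\hat u,\hat\eta)+D_n(\hat u)-O_P(d^{-1/2}). \tag{11}$$

*Proof.* Choose $K_0$ such that $\|\hat w\|\le K_0$ w.h.p. If $\Psi(u,v)\ge0$, Hölder's inequality gives
$$(\|H\|_q/\mu)^p\,T(v)\ge h_n(u,\|v\|). \tag{12}$$
Fix $\epsilon>0$. By Lemmas D.1 and D.3, for large $K$ and $n$ the following holds with probability at least $1-\epsilon$: every $w$ with $\|w\|\le K_0$ and $\Psi(w)\ge0$ satisfies
$$(1+Kd^{-1/2})\,T(v)>h(u,\|v\|)+D_n(u)-K\|v\|/\sqrt n .$$
The points of the ball that violate this inequality form a compact set depending only on $Z_S$. By Lemma A.1(a), this set contains no feasible point with probability at least $1-2\epsilon$. Now use $T(\hat v)=O_P(1)$ and $\hat\eta/\sqrt n=O_P(d^{-1/2})$. ∎

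### A.5 Completing the proof

Bounds in probability can be checked along subsequences. We may therefore assume that either $d\gtrsim n^{q-1}$ or $d=o(n^{q-1})$. In the first case, Proposition A.2 gives, w.h.p.,
$$R(\hat w)\ge\frac{\hat\eta^2}{\|\hat u\|^2+\hat\eta^2}\gtrsim1,$$
as claimed. Assume the second case from now on, and put $\nu=\|u_\tau\|$. By Lemma D.2,
$$V\asymp\frac n{d\nu^2}\asymp\frac nd+\frac d{n^{q-1}}\to0 .$$

**Step 1: the variance.** Inequality (9) with $u'=u_\tau$ gives
$$[Q(\hat u)-Q(u_\tau)]+[T(\hat v)-h(\hat u)]\le o_P(1).$$
The first bracket is nonnegative, and the second is at least $-o_P(1)$ by (11). Hence both tend to zero in probability. On compact sets, $Q$ is strongly convex uniformly in $\tau$, so $\hat u-u_\tau=o_P(1)$. Now (5) gives
$$\hat\eta^2=(1+o_P(1))\,\kappa_qf(u_\tau)\frac nd=(1+o_P(1))\,\nu^2V. \tag{13}$$

**Step 2: cancellation.** By (13), $h(\hat u,\hat\eta)=h(\hat u)+(\psi(u_\tau)+o_P(1))n/d$. Combine (9) and (11), for any function $u'=u_\tau+o_P(1)$ of $Z_S$. The terms containing $\psi$ cancel, leaving
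$$Q_n(\hat u)\le Q_n(u')+O_P(d^{-1/2})+o_P(n/d).$$
Write $\hat u=u_\tau+\nu\hat\delta$ and $u'=u_\tau+\nu\delta'$, and put $M_n(\delta)=[Q_n(u_\tau+\nu\delta)-Q_n(u_\tau)]/\nu$. Dividing by $\nu\lesssim1$ gives
$$M_n(\hat\delta)\le M_n(\delta')+O_P(\sqrt{V/n})+o_P(V). \tag{14}$$
The function $M_n$ is convex and vanishes at $0$. By Lemmas D.1 and D.2,
$$M_n(\delta)\ge c\|\delta\|^2-O_P(n^{-1/2})\|\delta\|\qquad\text{uniformly for }\|\delta\|\le1 .$$
Take $\delta'=0$. Convexity first gives $\|\hat\delta\|<1$ w.h.p., and then
$$\|\hat\delta\|^2=O_P(1/n+\sqrt{V/n})+o_P(V). \tag{15}$$
Equations (13) and (15) prove the convergence in direction.

**Step 3: the error.** We have the identity
$$R(\hat w)=R(\hat u)+(2-R(\hat u))\Big(1-\big(1+\hat\eta^2/\|\hat u\|^2\big)^{-1/2}\Big).$$
Since $\hat\eta^2/\|\hat u\|^2=(1+o_P(1))V\to0$, it follows that
$$R(\hat w)=(1+o_P(1))(R(\hat u)+V),\qquad \big|\sqrt{R(\hat u)}-\sqrt B\big|\le2\|\hat\delta\| .$$

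- If $s=1$, then $R(\hat u)=0=B$ w.h.p., which proves (4).
- If $w^*$ is uneven, then $B\asymp\tau^2\wedge1\gg1/n$, because $n\tau^2\gtrsim n^{p-1}$. By (15), $\|\hat\delta\|^2=o_P(B+V)$, which proves (4).
- If $w^*$ is flat, then $B=0$. By (15), $(1-o_P(1))V\le R(\hat w)\le O_P(V+1/n)$, and (4) holds when $nV\to\infty$.

Passing again to subsequences, it remains only to prove the lower bound of order $1/n$ when $w^*$ is flat and $nV\to0$.

**Step 4: fluctuations in the flat case.** Put $W_n=\sqrt n\,\nabla_uD_n(u_\tau)$ and $A_n=\nu\nabla^2Q(u_\tau)$. The entries of $u_\tau$ are $\pm\nu/\sqrt s$, and $\tau\nu^{p-1}\lesssim1$. Together with Lemma D.2(c), this shows that the eigenvalues of $A_n$ are bounded above and away from zero. By symmetry, $w^*$ is an eigenvector of $A_n$.

Taylor's theorem and Lemma D.1 give, uniformly for bounded $x$,
$$nM_n(x/\sqrt n)=\langle W_n,x\rangle+\tfrac12x^\top A_nx+o_P(1).$$
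By (15), $\sqrt n\hat\delta=O_P(1)$. Apply (14) with $\delta'=-A_n^{-1}W_n/\sqrt n$. Its remainder is $o_P(1/n)$, so completing the square yields $\sqrt n\hat\delta=-A_n^{-1}W_n+o_P(1)$. Hence
$$nR(\hat u)=\|A_n^{-1}PW_n\|^2+o_P(1).$$
Given $a$, the vector $PW_n$ is centered Gaussian with covariance $p^2f_n(u_\tau)^{p-1}I_{s-1}$. Since $s\ge2$, this proves $R(\hat u)=\Theta_P(1/n)$. ∎

## B Proof of Theorem 3.1

Put $k=s\log(ed/s)\ge\log n$. In this appendix, "w.h.p." means with probability at least $1-Cn^{-c}$.

The sparse Varshamov–Gilbert lemma (Massart, 2007, Lemma 4.10) provides a set $\mathcal E$ of $(s-1)$-sparse unit vectors orthogonal to $e_1$, with pairwise distances at least $1/2$ and $\log|\mathcal E|\asymp k$. For small constants $c_1,c_2\in(0,1)$ chosen below, let
$$\rho=c_1\sqrt{k/n},\qquad \epsilon=c_2\rho,\qquad \theta_e=\sqrt{1-\rho^2}\,e_1+\rho e\quad(e\in\mathcal E),$$
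$$\mathcal V_e=\{v\perp\theta_e:\|v\|\le\epsilon\}.$$
Draw $e^*$ uniformly from $\mathcal E$ and take $w^*=\theta_{e^*}$. By averaging, it suffices to prove the bound for this random ground truth.

The vector $a$ is independent of $e^*$. We condition on it and assume that $\|a\|\le2\sqrt n$ and that its negative part satisfies $\|a_-\|\gtrsim\sqrt n$. Both hold w.h.p. For $b\ge0$, define
$$\lambda(b)=\|(b\mathbf1-a)_+\|\gtrsim\sqrt n,\qquad r_b=(b\mathbf1-a)_+/\lambda(b).$$
For $\gamma\ge0$, let
$$F_e(\gamma,H)=\max_{v\in\mathcal V_e}\ \langle H,v\rangle-\lambda\big(\gamma N(\theta_e+v)\big).$$
This function is $\epsilon$-Lipschitz in $H$. Its mean is continuous and nonincreasing in $\gamma$, and tends to $-\infty$. Define
$$\gamma_e=\min\{\gamma\ge0:\mathbb E_HF_e(\gamma,H)\le-3\epsilon\sqrt k\},\qquad \gamma^*=\gamma_{e^*}.$$
The family $(\gamma_e)$ depends on $a$ and $N$, but not on $e^*$. We apply Lemma A.1 with $E=\operatorname{span}(w^*)$ and $b(w)=\gamma^*N(w)$.

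**Step 1: accurate classifiers have normalized margin below $\gamma^*$.** Testing $\ell$ with the vector $r_{b(w)}$ gives
$$\max_{w^*+\mathcal V_{e^*}}\Psi\le F_{e^*}(\gamma^*,H)+\epsilon\sup_{b\ge0}|\langle r_b,g\rangle| .$$
The set $\{i:a_i<b\}$ takes at most $n$ nonempty values. For each value, $r_b$ lies in a fixed subspace of dimension at most two. A union bound therefore gives $\sup_b|\langle r_b,g\rangle|\le2\sqrt{\log n}\le2\sqrt k$ with probability at least $1-1/n$.

By Gaussian concentration, $F_{e^*}(\gamma^*,H)<-2\epsilon\sqrt k$ with probability at least $1-e^{-k/2}$. Lemma A.1(a) now shows that w.h.p.
$$\operatorname{mar}(w)<\gamma^*N(w)\qquad\text{for all }w\in w^*+\mathcal V_{e^*}. \tag{16}$$

**Step 2: if $\gamma^*>0$, another classifier does better.** Let $\mathcal E'=\{e:\gamma_e\ge\gamma^*\}$. Since $e^*$ is uniform, $|\mathcal E'|\ge|\mathcal E|^{1/2}$ with probability at least $1-|\mathcal E|^{-1/2}$. Fix such an $e^*$.

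By Sudakov's inequality and Gaussian concentration, w.h.p.
$$\max_{e\in\mathcal E'}\langle H,e-e^*\rangle\ge c_0\sqrt k,$$
where $c_0>0$ is absolute. Every $e\in\mathcal E'$ has $\gamma_e>0$, so $\mathbb E_HF_e(\gamma_e,H)=-3\epsilon\sqrt k$. Concentration and a union bound give, w.h.p. for all $e\in\mathcal E'$,
$$F_e(\gamma^*,H)\ge F_e(\gamma_e,H)\ge-C\epsilon\sqrt k .$$

Choose $e\in\mathcal E'$ maximizing $\langle H,e\rangle$, choose $v$ attaining $F_e(\gamma^*,H)$, and put $w=\theta_e+v$. These choices do not depend on $g$. Since $\|\theta_e-w^*\|\le2\rho$ and $v\perp\theta_e$,
$$\eta:=\|w_\perp\|\le3\rho,\qquad |1-\langle w,w^*\rangle|\le2\rho^2+2\rho\epsilon\le4\rho^2 .$$
Consequently,
$$\langle H,w_\perp\rangle\ge\rho\langle H,e-e^*\rangle+\langle H,v\rangle-4\rho^2|\langle H,w^*\rangle| .$$
With $b=b(w)$, we also have
$$\begin{aligned}\ell\big(b\mathbf1-\langle w,w^*\rangle a-\eta g\big)&\le\|\lambda(b)r_b-\eta g\|+4\rho^2\|a\|\\&\le\lambda(b)+3\rho|\langle r_b,g\rangle|+\frac{9\rho^2\|g\|^2}{2\lambda(b)}+8\rho^2\sqrt n .\end{aligned}$$
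Given $H$, the variable $\langle r_b,g\rangle$ is standard normal. Hence w.h.p. $|\langle r_b,g\rangle|\le c_0\sqrt k/6$, $\|g\|\le2\sqrt n$ and $|\langle H,w^*\rangle|\le\sqrt n$. Subtracting the last two displays,
$$\Psi(w)\ge\tfrac12c_0\rho\sqrt k-C\epsilon\sqrt k-C\rho^2\sqrt n=\big(\tfrac12c_0-Cc_2-Cc_1\big)\rho\sqrt k .$$
The constant $C$ does not depend on $c_1,c_2$, so the right side is positive when they are small. Lemma A.1(b), applied to the Euclidean ball of radius $2$, shows that w.h.p. some $w$ has $\operatorname{mar}(w)>\gamma^*N(w)$.

**Step 3: conclusion.** A max-$N$-margin interpolator maximizes $\operatorname{mar}(w)/N(w)$. This maximum exceeds $\gamma^*$, by Step 2 if $\gamma^*>0$ and by separability if $\gamma^*=0$. Any $w$ with $R(w)\le\epsilon^2/4$ is a positive multiple of a point of $w^*+\mathcal V_{e^*}$. By (16), every max-$N$-margin interpolator therefore has $R(\hat w)>\epsilon^2/4\asymp k/n$.

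The term $n/d$ is Proposition 3.2 of DRSY, and we include a short proof. Let $v\perp w^*$ satisfy $\operatorname{mar}(w^*+v)\ge0$. Then $\langle r_0,a+Zv\rangle\ge0$, so
$$\|a_-\|\le\|PZ^\top r_0\|\,\|v\|\le2\sqrt d\,\|v\|$$
w.h.p. Hence every interpolator has $R\gtrsim n/d$. ∎

## C Proof of Proposition 3.2

Let $S$ be a set of size $s$ containing the support of $w^*$, and use the notation of Appendix A. Put $\bar u=\bar\nu w^*$ and $\chi=2^q/d$. Since $m_q^{2/q}\lesssim q$, we have $\tau^2\lesssim\zeta$. Also $\sqrt\chi\le1/n+n\chi\le\zeta$.

**Localization.** Repeat the construction in Proposition A.3 with $u'=\bar u$. By Lemma D.3, $\eta^2=O_P(n\chi)$ and the prefactor in (10) is $1+O_P(\sqrt\chi)$. As before, Lemma A.1(b) gives $\mathcal C(\hat w)\le Q_n(\bar u)+O_P(\zeta)$.

**Uniform convergence.** Fix $K$. By (12), all $w=(u,v)$ with $\Psi(w)\ge0$ and $\mathcal C(w)\le Q_n(\bar u)+K\zeta$ simultaneously satisfy
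$$\tau\|u\|_p^p+h_n(u,\eta)\le Q_n(\bar u)+O_P(\zeta),\qquad \eta=\|v\| .$$
The left side is convex in $(u,\eta)$ and equals $Q_n(\bar u)$ at $(\bar u,0)$. At distance $t\le1$ from that point, Lemma D.1 gives $f-\bar f\gtrsim t^2$. The left side is therefore at least
$$Q_n(\bar u)+ct^2-O_P(\tau+n^{-1/2})\,t,$$
uniformly in $p$ and $w^*$. By convexity, all these $w$ satisfy $\|w-\bar u\|^2=O_P(\zeta)$.

Apply Lemma A.1(a) to the points with $\mathcal C(w)\le Q_n(\bar u)+K\zeta$ and $\|w-\bar u\|^2\ge K'\zeta$, taking first $K$ and then $K'$ large. This gives $\|\hat w-\bar u\|^2=O_P(\zeta)$, and hence $R(\hat w)=O_P(\zeta)$. ∎

## D Technical Lemmas

**Lemma D.1.** *Fix $s$.*

*(a) The function $f$ on $\mathbb R^{s+1}$ is positive, coercive, $C^2$ and even in $\eta$. Its Hessian is positive definite, and its minimizer is $(\bar\nu w^*,0)$.*

*(b) The functions $h$ and $h_n$ are convex. For $p>1$, the Hessian of $h$ is positive definite.*

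*(c) On compact sets, $D_n$ and $\nabla D_n$ are uniformly $O_P(n^{-1/2})$, and $\sqrt n\nabla D_n$ is asymptotically equicontinuous. This is uniform in $p\in[1,2]$ and $w^*$.*

*(d) W.h.p., $f_n(u)\gtrsim1+\|u\|^2$ for all $u$.*

*Proof.* (a) Write $f(x)=\mathbb E(1-\langle z,x\rangle)_+^2$ with $z=(z_{1,S},g_1)$. The vector $z$ has a density. Since $a_1$ takes both signs, $\mathbb P(\langle z,x\rangle<0)>0$ for every $x\ne0$. This gives positivity and coercivity, and shows that
$$\nabla^2f(x)=2\,\mathbb E\big[zz^\top\mathbf 1\{\langle z,x\rangle<1\}\big]$$
is continuous and positive definite. Evenness follows from the symmetry of $g_1$. By Jensen's inequality, deleting the components of $x$ orthogonal to $(w^*,0)$ does not increase $f$, which identifies the minimizer.

(b) The functions $\sqrt f$ and $\sqrt{f_n}$ are $L^2$-norms of nonnegative convex functions. Hence they and their $p$-th powers are convex. Cauchy–Schwarz gives $\nabla f\nabla f^\top\preceq2f\nabla^2f$, so
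$$\nabla^2h\succeq\tfrac p2(p-1)f^{p/2-1}\nabla^2f .$$

(c) On a compact set, the loss and its gradient are Lipschitz in $x$ with constant $O(1+\|z\|^2)$. They therefore form Donsker classes (van der Vaart, 1998, Example 19.7). The claims pass from $f_n$ to $h_n$ by the chain rule, because $f\ge\bar f>0$. Changing $w^*$ only rotates the law of $z$.

(d) On the unit ball, use the uniform convergence of $f_n$ to $f$. Outside it, use $f_n(u)\ge n^{-1}\|(-Z_Su)_+\|^2$ and the uniform law of large numbers on the unit sphere. ∎

**Lemma D.2.** *In the setting of Section 2, let $\nu=\|u_\tau\|$. The following hold uniformly in $\tau>0$.*

*(a) $\bar f\le f(u_\tau)\le1$ and $\nu\asymp1\wedge\tau^{1-q}\asymp1\wedge n^{q/2}/d$.*

*(b) $B\asymp\tau^2\wedge1$ if $w^*$ is uneven, and $B=0$ otherwise.*

*(c) $Q(u_\tau+\nu\delta)-Q(u_\tau)\gtrsim\nu\|\delta\|^2$ for $\|\delta\|\le1$.*

*Moreover, the formulas for $B$ and $V$ in Section 2.2 hold.*

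*Proof.* Since $Q(u_\tau)\le Q(0)=1$, we have $f(u_\tau)\le1$ and $\tau\|u_\tau\|_p^p\le1$. By strict convexity and coercivity, $u_\tau$ is continuous in $\tau\ge0$. It solves
$$p\tau\,u_\tau^{\langle p-1\rangle}=-\nabla h(u_\tau). \tag{17}$$
It is nonzero, because $\nabla h(0)=-p\bar aw^*$.

As $\tau\to\infty$, we have $u_\tau\to0$, and (17) gives
$$\tau^{q-1}u_\tau\to(\bar aw^*)^{\langle q-1\rangle},\qquad\text{where }\ \tau^{q-1}=m_qd/n^{q/2}.$$
As $\tau\to0$, we have $u_\tau\to\bar\nu w^*$. At this point the Hessian of $h$ has $w^*$ as an eigenvector and acts on its orthogonal complement as the scalar $p\bar f^{p/2-1}\mathbb P(\bar\nu a_1<1)$. Expanding (17),
$$Pu_\tau=-\tau\,\frac{\bar\nu^{p-1}\bar f^{1-p/2}}{\mathbb P(\bar\nu a_1<1)}\,P(w^*)^{\langle p-1\rangle}+o(\tau).$$
These two limits and continuity give (a). Together with (b), they also give the formulas in Section 2.2.

For (b), note that $\nabla h$ is parallel to $w^*$ along the line $\mathbb Rw^*$. If $w^*$ is not uneven, so is the gradient of the penalty. The minimizer of $Q$ on this line is then the global minimizer, and it is a positive multiple of $w^*$ because $\bar a>0$. If $w^*$ is uneven, neither $(w^*)^{\langle p-1\rangle}$ nor $(w^*)^{\langle q-1\rangle}$ is parallel to $w^*$. Then (17) gives $B>0$ for all $\tau>0$, and the two limits give $B\asymp\tau^2\wedge1$.

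For (c) with $\tau\le1$, use $\nu\asymp1$ and Lemma D.1(b). For $\tau\ge1$, the penalty is strongly convex on $[-2\nu,2\nu]^s$ with modulus $\tau p(p-1)(2\nu)^{p-2}\asymp1/\nu$. ∎

**Lemma D.3.** *Let $H\sim\mathcal N(0,I_{d-s})$ with $s$ fixed, and put $v_H=H^{\langle q-1\rangle}/\|H\|_q^q$. Then $\langle H,v_H\rangle=1$ and $\|v_H\|_p=1/\|H\|_q$. If $\chi=2^q/d\to0$, then*
$$\|H\|_q/\mu=1+O_P(\sqrt\chi),\qquad \|v_H\|^2=O_P(\chi).$$
*For fixed $q$, $d\|v_H\|^2\to\kappa_q$ in probability.*

*Proof.* The two identities follow from $(q-1)p=q$. Stirling's formula gives $m_{2q-2}\le m_{2q}\lesssim2^qm_q^2$. The first estimate follows from Chebyshev's inequality for $\|H\|_q^q$. Since
$$\|v_H\|^2=\frac{\sum_j|H_j|^{2q-2}}{\|H\|_q^{2q}},$$
the second follows from Markov's inequality, and the last claim from the law of large numbers. ∎
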